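# Rank Correlations versus the Best Rank Test of Independence: A Gap of Worst-Case Exponent Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall's tau, Spearman's rho and Chatterjee's xi belong to a large class of rank statistics of bounded order. We ask how much is lost by testing independence with such a statistic, even one tailored to the true copula, when the best rank test needs $n$ observations. A statistic succeeds if the shift of its mean dominates its standard deviations and a polynomially small rounding error. We construct bivariate copulas with $\tau=\rho=0$ for which every statistic of bounded order needs at least $n^{5/4-o(1)}$ observations, and copulas in dimension $d\ge3$ for which it needs at least $n^{6d/(3d+4)-o(1)}$. Conversely, for every $\varepsilon>0$ and every copula in a fixed dimension, singular or not, some statistic of bounded order succeeds with $O(n^{2+\varepsilon})$ observations. The worst-case exponent over all dimensions is therefore exactly two. If noisy sparse parity is hard, the same exponent governs all rank tests computable by circuits of polynomial size. Under the partite planted clique conjecture, such tests lose a polynomial factor already for two real variables.

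## 1 Introduction: Dependence that rank correlations miss

Every classical dependence measure has blind spots. Yanpaisan, Santiwipanont, Scherer and Sumetkijakan [16] recently found a systematic source of them. They study copulas built from piecewise linear monotonic surjections (PLMS), and show that $\tau$, $\rho$ and $\xi$ shrink multiplicatively when such maps are composed, although the dependence remains singular.

The usual remedy for a blind spot is a new coefficient. Its natural benchmark is the most powerful rank test, which Hoeffding [10] expressed through an expectation over order statistics. This leads to the question studied here: *Can dependence be plainly visible in the ranks, yet hidden from every rank correlation, or even from every efficient test? If so, by how much?*

The answer is yes, and the examples arise from folding a copula by a PLMS. Let $n$ be the sample size needed by the best rank test.

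- Statistics of bounded order can need $n^{5/4-o(1)}$ observations for two variables, and $n^{6d/(3d+4)-o(1)}$ for $d\ge3$ variables (Theorem 7).
- Under average-case hardness conjectures, all efficient rank tests can need $n^{12/11-\varepsilon}$ observations for two variables, and $n^{2d/(d+4)-\varepsilon}$ for $d$ variables (Theorem 8).
- For every copula, a statistic of bounded order needs only $O(n^{2+\varepsilon})$ observations (Theorem 10).

Throughout, the copula is known to the statistician. If the margins were known as well, the optimal test would simply add up log-densities. The gap is thus caused entirely by the unknown margins.

Earlier work compares particular rank tests along local alternatives, see, e.g., [3, 15], or gives minimax rates and impossibility results when the alternative is unknown [4, 8]. Comparing a test with the best invariant test that knows the alternative follows Acharya et al. [1], who treat discrete closeness testing. Gaps between statistical and computational thresholds are well known in high-dimensional problems [5, 7, 12]. From that literature we borrow reductions from planted problems and the low-degree method [11]. We know of no earlier gap of this kind for the independence of a fixed number of real variables.

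Section 2 fixes the notation. Section 3 constructs the copulas and proves the lower bounds, and Section 4 gives the upper bound. Two longer proofs are deferred to the Appendix.

## 2 Preliminaries and notation

Write $\mathbb I=[0,1]$, $\lambda$ for Lebesgue measure, $e$ for the identity and $\Pi$ for the independence copula. The dimension $d\ge2$ is fixed. The letter $K$ denotes constants that may change from line to line and depend only on $d$ and on fixed exponents such as $\varepsilon$.

Let $Z_i=(X_{i1},\dots,X_{id})$ be independent observations with continuous margins and copula $C$. Their *ranks* are the comparisons $\mathbf 1\{X_{ij}<X_{i'j}\}$. The law of the ranks depends only on $C$, so we may take the margins to be uniform.

**Definition 1.** For $C\ne\Pi$, let $n^*(C)$ be the least $n$ for which the laws of the ranks of $n$ observations under $C$ and under $\Pi$ are at total variation distance at least $1/2$.

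By repetition, $O(n^*(C)\log(1/\epsilon))$ observations allow a rank test with error probabilities below $\epsilon$.

**Definition 2.** A *rank statistic of order $D$* on $m$ observations is a convex combination $T$ of terms $h$ of the following kind: $|h|\le1$, and there is a set $A$ of at most $D$ indices such that $h$ depends only on the comparisons $\mathbf 1\{X_{aj}<X_{ij}\}$ with $a\in A$, $i\le m$ and $j\le d$. We say that $T$ *separates* $C$ from $\Pi$ if
$$\mathbb E_CT-\mathbb E_\Pi T\ \ge\ 10\,(\operatorname{sd}_CT+\operatorname{sd}_\Pi T)+m^{-D}.\tag{2.1}$$

The last term excludes differences that vanish when $T$ is rounded to $D\log m$ digits. Up to affine rescaling, Spearman's rho, Kendall's tau and Hoeffding's statistic have order one, and Chatterjee's xi has order two. All $D$-point pattern counts have order $D$, as do all sums of functions of the rank vectors of $D$ observations. A statistic may ignore observations, so separation with $m$ observations implies separation with more.

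We repeatedly *split* a sample of size $(d+2)M$ into three parts.

- The first $M$ observations give the empirical marginal distribution functions $F=(F_1,\dots,F_d)$.
- The next $M$ form the *test sample*.
- The last $dM$ yield $M$ *decoupled points*, each coordinate being taken from a different observation. These points have law $\Pi$.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that
$$\mathbb P(\|F_j-e\|_\infty>t)\le2\exp(-2Mt^2).\tag{2.2}$$
For $0<\delta\le w\le1$, we also have
$$\mathbb P\Big(\sup_{|x-y|\le w}|F_j(x)-F_j(y)-(x-y)|>\delta\Big)\le K\delta^{-2}\exp\Big(-\frac{M\delta^2}{Kw}\Big).\tag{2.3}$$
This follows from Bernstein's inequality on a grid of mesh $\delta/8$ and the monotonicity of $F_j$.

## 3 Copulas folded by a PLMS

**Definition 3.** Let $A$ be a copula with density $a$, and let $\alpha(x)=Nx\bmod1$ for a positive integer $N$. The *folded copula* has density $a(\alpha(x_1),\dots,\alpha(x_d))$. If $f$ has period one, mean zero and $|f|\le1$, then $C_{N,f}$ denotes the folded copula with density
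$$1+\tfrac12\prod_{j=1}^df(Nx_j).$$

For $d=2$, the folded copula is the Markov product $C_{e,\alpha}*A*C_{\alpha,e}$. This is one of the patched copulas of [16], and the formulas there give $\tau=\tau_A/N^2$ and $\rho=\rho_A/N^2$.

### 3.1 What the best rank test sees

Ranks locate an observation only up to about $M^{-1/2}$, but by (2.3) they measure short distances far more accurately. An unrestricted test can therefore guess the ranks of a few landmarks and read off the fine structure near each of them.

**Lemma 4.** *Let $S\subseteq\mathbb I$ be a union of disjoint intervals of length at least $\delta$, each contained in one of $r$ windows $[x_a,x_a+w]\subseteq\mathbb I$. Suppose that $C$ has a density which is at least $1+\theta$ on $S^d$, where $0<\theta\le1$. If $M\ge3$ and*
$$M\ge K\log M\cdot\max\{w\delta^{-2},\ r\theta^{-2}\lambda(S)^{-d}\},$$
*then $n^*(C)\le(d+2)M$.*

*Proof.* Split the sample. Let $S_a^\circ$ be the union of the middle thirds of the intervals in window $a$. For $u\in\{0,1/M,\dots,1\}^{d\times r}$, put
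$$B_u=\prod_{j=1}^d\{x:\ F_j(x)-u_{ja}+x_a\in S_a^\circ\text{ for some }a\}.$$
Let $Y_u$ and $Y_u'$ count the test points and the decoupled points in $B_u$. Both are functions of the ranks. With $t^2=dr\log(M+1)+10$, reject if $\sqrt{Y_u}-\sqrt{Y_u'}\ge2t$ for some $u$.

A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb P(|\sqrt Y-\sqrt\mu|\ge t)\le2\exp(-t^2)$. This follows from Chernoff's bound and $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. Under $\Pi$, the two counts have the same mean given $F$. A union bound shows that the level is at most $4\exp(-10)$.

Under $C$, take $u_{ja}=F_j(x_a)$. By (2.3), with probability at least $0.9$ we have $|F_j(x)-u_{ja}+x_a-x|\le\delta/12$ throughout window $a$, for all $a$ and $j$. As $F_j$ is monotone, each factor of $B_u$ then lies in $S$ and has measure at least $\lambda(S)/6$. The square roots of the two conditional means thus differ by at least
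$$\frac\theta3\sqrt{M(\lambda(S)/6)^d}\ge4t.$$
Hence the power exceeds $0.8$. ∎

### 3.2 What rank correlations see

The test above searches through exponentially many guesses. The next lemma limits what can be achieved without such a search.

**Lemma 5.** *Let $f(x)=\sum_{q\le|k|\le3q}a_k\exp(2\pi\mathrm ikx)$ be real and even, where $q$ is a positive integer, $|f|\le1$ and $|a_k|\le b$. Let $m\ge qN$ and $1\le D\le L$, and put*
$$\sigma^2=1+b^4m^2\Big(\frac m{qN^2}+\frac{q\log2q}N\Big)\Big(1+\frac{\sqrt m}N+\frac{q\log2q}N\Big),\qquad\Theta=KL^{d-1}m\Big(\frac\sigma m\Big)^d.$$
*If $\Theta\le1/4$ and $m(4Db/N)^d\le1/2$, then every rank statistic $T$ of order $D$ on $m$ observations satisfies*
$$|\mathbb E_{C_{N,f}}T-\mathbb E_\Pi T|\le2\sqrt\Theta\,\operatorname{sd}_\Pi T+2^{2D-L}.$$

The proof is in the Appendix. A single frequency already produces a gap in dimension three.

**Example 6.** Let $d\ge3$, $f(x)=\cos2\pi x$ and $N\to\infty$. Apply Lemma 4 to the intervals of length $1/(3N)$ on which $f(Nx)\ge1/2$, each forming its own window. This gives
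$$n^*(C_{N,f})\le KN\log N.$$
In Lemma 5 we have $\sigma^2\le Km^3/N^2$ for $N\le m\le N^2$. Take $L=\lceil\log^2N\rceil$. It follows that no statistic of fixed order separates with $N^{2d/(d+2)-\varepsilon}$ observations.

This exponent is attained at order two. Split a sample with $M=\lceil N^{2d/(d+2)}\log^2N\rceil$, and put
$$w=M/(N\log N)^2,\qquad\kappa(t)=\cos(2\pi Nt)\,\mathbf 1\{|t|\le w\}.$$
Let $T$ average $\prod_j\kappa(F_j(x_j)-F_j(x_j'))$ over pairs of distinct test points.

Use (2.3) with window $2w$ and $\delta=N^{-1}(\log N)^{-1/4}$. Outside an event of superpolynomially small probability, the $j$th factor vanishes for $|x_j-x_j'|>2w$, and it is within $o(w)$ of $\kappa(x_j-x_j')$ in $L^1(\mathbb I^2)$. Since $w\to0$ and $Nw\to\infty$, its integral against $f(Nx_j)f(Nx_j')$ is $w/2+o(w)$. Its integrals against $1$ and $f(Nx_j)$ are $o(w)$.

Given $F$, the mean of $T$ is therefore $(2^{-d-2}+o(1))w^d$ under $C_{N,f}$ and $o(w^d)$ under $\Pi$. The conditional variance is at most $K(w^{2d}/M+w^d/M^2)$. As $M^2w^d\ge\log^4N$, condition (2.1) holds.

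For $d=2$, one frequency gives no gap in this way. We use many frequencies, with signs that keep $f$ bounded. For $\ell$ a power of two, the Rudin–Shapiro signs [14] $s_1,\dots,s_\ell\in\{\pm1\}$ satisfy $|\sum_ts_tz^t|\le\sqrt{2\ell}$ whenever $|z|=1$. After a global change of sign, at least half of them are positive. For an integer $q>2\ell$, define
$$f_{\ell,q}(x)=\cos(4\pi qx)\sum_{t=1}^\ell s_t\big[\Phi(x-t/q)+\Phi(x+t/q)\big],\qquad\Phi(x)=\Big(\frac{\sin\pi qx}{q\sin\pi x}\Big)^2.$$

**Theorem 7 (A gap for rank correlations).** *Let $\ell$ be a power of $16$, and let $C=C_{N,f_{\ell,q}}$ with the following parameters.*

| | $q$ | $N$ | $n_\ell$ | $m_\ell$ |
|---|---|---|---|---|
| $d=2$ | $\ell^3$ | $\ell^4$ | $\ell^8$ | $\ell^{10}=n_\ell^{5/4}$ |
| $d\ge3$ | $4\ell$ | $\ell^{3d/4}$ | $\ell^{1+3d/4}$ | $\ell^{3d/2}=n_\ell^{6d/(3d+4)}$ |

*Then $n^*(C)\le Kn_\ell\log\ell$. For every $\varepsilon\in(0,1)$ and all large $\ell$, no rank statistic of order at most $\ell^{\varepsilon/(4d)}$ on at most $m_\ell\,\ell^{-\varepsilon}$ observations separates $C$ from $\Pi$. For $d=2$, moreover, $\tau_C=\rho_C=0$.*

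*Proof.* The normalized Fejér kernel $\Phi$ has Fourier coefficients $q^{-1}(1-|k|/q)_+$, and its translates by $t/q$, $t\bmod q$, sum to one. Hence $f=f_{\ell,q}$ satisfies the assumptions of Lemma 5 with $b=\sqrt{2\ell}/q$. Since $f$ is even, $C$ is invariant under $x_1\mapsto1-x_1$. This gives $\tau_C=\rho_C=0$ for $d=2$.

We have $f(t/q)=s_t$ for $1\le t\le\ell$, and $|f'|\le6\pi q$ by Bernstein's inequality for trigonometric polynomials. Let $S$ consist of the $x$ for which $Nx\bmod1$ is within $1/(40q)$ of some $t/q$ with $s_t=1$. Its intervals have length $\delta=1/(20qN)$, and $\lambda(S)\ge\ell/(40q)$. The density is at least $1+2^{-d-1}$ on $S^d$.

For the lower bound, it suffices to consider $m=\lfloor m_\ell\ell^{-\varepsilon}\rfloor$, which is at least $qN$ for large $\ell$.

**Case 1:** $d=2$. Use one window per period, so $r=N$ and $w=2\ell/(qN)$. Both terms of the maximum in Lemma 4 are at most $K\ell^8$.

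In Lemma 5 we have $b^4=4\ell^{-10}$, and the two brackets are at most $K\ell^{-1}\log\ell$ and $K\ell$. Thus
$$m(\sigma/m)^2\le K\ell^{-\varepsilon}\log\ell,\qquad m(b/N)^2\le2\ell^{-3}.$$

**Case 2:** $d\ge3$. Use one window per interval, so $r\le\ell N$ and $w=\delta$. Both terms of the maximum in Lemma 4 are at most $K\ell N$.

Since $m\le N^2$ and $N\ge\ell^{9/4}$, the brackets in Lemma 5 are at most $K/\ell$ and $K$. Also $b^4\le\ell^{-2}$. Thus
$$m(\sigma/m)^d\le Km\ell^{-3d/2}\le K\ell^{-\varepsilon},\qquad m(b/N)^d\le1/N.$$

In both cases, take $D\le\ell^{\varepsilon/(4d)}$ and $L=\lceil\ell^{\varepsilon/(2d)}\rceil$. Then $\Theta\to0$ and $m(4Db/N)^d\to0$, while $2^{2D-L}<m^{-D}$ for large $\ell$. Lemma 5 now excludes (2.1). ∎

### 3.3 What efficient tests see

An *efficient test* is a sequence of Boolean circuits of polynomial size. It *distinguishes* two sequences of laws if both error probabilities tend to zero. We use the circuit versions of two conjectures, in which $r\to\infty$.

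- **(PC)** *Partite planted clique* [6]. Fix $\zeta>0$, and take $2r$ classes of $q=\lceil r^{1+\zeta}\rceil$ vertices. No efficient test distinguishes a uniformly random graph from one with a clique planted on one random vertex of each class.
- **(XOR$_d$)** *Noisy sparse parity*, see [2, 9]. Fix $0<\kappa<d/2$, and let $u\in\{\pm1\}^{d\times r}$ be uniform. A sample consists of a uniform $(a_1,\dots,a_d)\in\{0,\dots,r-1\}^d$ and the sign $\prod_ju_{ja_j}$, flipped with probability $1/4$. No efficient test distinguishes $\lfloor r^\kappa\rfloor$ such samples from samples with independent fair signs.

**Theorem 8 (A conditional gap for all efficient tests).** *Assume one of the following:*

*(a) (PC) holds, $d=2$ and $\gamma<12/11$;*

*(b) (XOR$_d$) holds and $\gamma<2d/(d+4)$.*

*Then there are folded copulas $C_r$ with densities in $[1/2,3/2]$, and integers $n_r\ge n^*(C_r)$ tending to infinity, such that no efficient test distinguishes $C_r$ from $\Pi$ using the ranks of at most $n_r^\gamma$ observations.*

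*Proof.* In both parts, the planted solution is hidden in the margins. We use that if two probability densities have ratio $1+O(t)$, their $m$-fold products are at total variation distance $O(t\sqrt m)$. The ranks of the samples below can be generated in polynomial time, up to total variation error $o(1)$, by working with $O(\log r)$ digits. The random bits can then be fixed in the circuit.

**(a)** Put
$$L=\lceil\log r\rceil,\quad\theta=\frac1{2L},\quad H=q^3r^3,\quad B=qrL,\quad\delta=\frac1{BH},\quad w=\frac qH.$$
For $0\le a<r$ and $0\le u<q$, let $x_a=(a+\frac14)/r$ and
$$S_{a,u}=x_a+\delta\bigcup_{0\le i<B}[iq+u,\ iq+u+1).$$
For fixed $a$, these $q$ sets have measure $1/H$ and partition $[x_a,x_a+w)$. For a vector $\mathbf u=(u_a)$, let $S_{\mathbf u}=\bigcup_aS_{a,u_a}$. Let $\nu_{\mathbf u,\mathbf v}$ have density proportional to $1+\theta\mathbf 1_{S_{\mathbf u}\times S_{\mathbf v}}$ on $\mathbb I^2$. Define $C_r$ as the copula of $\nu_{\mathbf 0,\mathbf 0}$. It is folded with $N=r$.

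The marginal densities of $\nu_{\mathbf 0,\mathbf 0}$ are $1+O(\theta r/H)$. So the density of $C_r$ is at least $1+\theta/2$ on the image of $S_{\mathbf 0}^2$, and passing to uniform margins changes lengths by a factor $1+o(1)$. Now
$$w\delta^{-2}=L^2H^2/r,\qquad r\theta^{-2}\lambda(S_{\mathbf 0})^{-2}=4L^2H^2/r.$$
By Lemma 4, we may take $n_r=\lceil KL^3H^2/r\rceil$.

Next, let $m=\lfloor H^2/2\rfloor$. Let $T_{\mathbf u}$ be the increasing piecewise linear bijection of $\mathbb I$ that translates window $a$ by $u_a\delta$ and is affine on each remaining interval. It maps $S_{\mathbf 0}$ onto $S_{\mathbf u}$, and its slopes are $1+O(qr\delta)=1+O(1/(LH))$.

The image of $\nu_{\mathbf 0,\mathbf 0}$ under $T_{\mathbf u}\times T_{\mathbf v}$ has copula $C_r$. Its density relative to $\nu_{\mathbf u,\mathbf v}$ is $1+O(1/(LH))$. Consequently, for all $\mathbf u,\mathbf v$, the ranks of $m$ points from $\nu_{\mathbf u,\mathbf v}$ are within $O(1/L)$ in total variation of those from $C_r$.

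It remains to turn a graph into such points, using a rejection kernel in the sense of [7]. Let $Q_1$ be the law $\mathrm{Poi}(1+\theta)$ conditioned to be at most $L$. Since $(1+\theta)^L\le\exp(1/2)$, the measure $Q_0=2\,\mathrm{Poi}(1)-Q_1$ is a probability law for large $r$.

Consider vertex $u$ of class $a$ and vertex $v$ of class $r+a'$. Place a random number of uniform points in $S_{a,u}\times S_{a',v}$, drawing this number from $Q_1$ if the vertices are adjacent and from $Q_0$ otherwise. Fill the rest of $\mathbb I^2$ with a Poisson process of intensity $H^2$.

A uniformly random graph yields a homogeneous Poisson process. A clique planted at $(\mathbf u,\mathbf v)$ yields the Poisson process of intensity $H^2(1+\theta\mathbf 1_{S_{\mathbf u}\times S_{\mathbf v}})$, up to total variation error $r^22^L/L!=o(1)$. With probability $1-o(1)$ there are at least $m$ points, and we select $m$ of them in random order.

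An efficient test on at most $m$ observations would thus contradict (PC). Finally, $\log m/\log n_r\to(12+6\zeta)/(11+6\zeta)$, which exceeds $\gamma$ for small $\zeta$.

**(b)** Put $m=\lfloor r^\kappa\rfloor$, $B=\lceil r^{\kappa/2}\log r\rceil$ and $N=rB$. Let $\chi$ be the continuous piecewise linear function of period one that equals $1$ on $[\frac13,\frac23]$, vanishes on $[-\frac14,\frac14]$ and is affine in between. Set
$$g(x)=\chi(rx)\sin(2\pi Nx).$$
By symmetry, $g$ integrates to zero on each block $I_a=[a/r,(a+1)/r)$. Let $C_r$ have density $1+\frac12\prod_jg(x_j)$. As in Example 6, Lemma 4 allows $n_r=\lceil KN\log N\rceil$.

Given a parity sample $(a_1,\dots,a_d,s)$, draw a point of $\prod_jI_{a_j}$ with density $r^d(1+s\prod_jg(x_j))$. Fair signs produce the law $\Pi$. A planted vector $u$ produces the density
$$1+\tfrac12\prod_ju_{ja_j}\,g(x_j),\qquad x_j\in I_{a_j}.\tag{3.1}$$

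Let $T_j$ be the increasing piecewise linear bijection that fixes the endpoints of every block and translates the middle three quarters of $I_a$ by $(1-u_{ja})/(4N)$. This translation is either zero or half a period of the sine. Hence, on $I_a$,
$$T_j'=1+O(1/B),\qquad g(T_jx)=u_{ja}\,g(x)+O(1/B).$$
The density $\big(1+\frac12\prod_jg(T_jx_j)\big)\prod_jT_j'(x_j)$ has copula $C_r$, and its ratio to (3.1) is $1+O(1/B)$.

Since $m=o(B^2)$, an efficient test on at most $m$ observations would contradict (XOR$_d$). Finally, $\log m/\log n_r\to2\kappa/(\kappa+2)$, which exceeds $\gamma$ for $\kappa$ close to $d/2$. ∎

In particular, under (PC), the likelihood ratio test based on the ranks of a bivariate sample cannot in general be carried out in polynomial time.

## 4 The gap never exceeds a square

With slightly more than $n^2$ observations, the margins are known more accurately than the spacing of $n$ points. This alone does not settle the matter, because a rank test may exploit structure far below that spacing. For instance, if $Y=NX\bmod1$ with $N\gg n$, two points in the same period are always concordant. We first show that all such information sits in clusters of bounded size.

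Join two points of $\mathbb R^d$ if they differ by at most $t$ in *some* coordinate. A tuple is *$t$-connected* if the resulting graph is connected. Consider $k$ independent points whose marginal densities are at most one. Adding the points one at a time shows that, for bounded $k$ and $1\le p\le k$,
$$\mathbb P(t\text{-connected}\mid p\text{ of the points})\le Kt^{k-p}.\tag{4.1}$$

Fix $\beta>0$, and put $\eta=n^{-1-\beta}$ and $k_0=\lceil2/\beta\rceil$. For $\mathbf z\in(\mathbb I^d)^k$, let $\pi(\mathbf z)$ be the rank pattern of its $k$ points. Let $\mathcal F_p$ consist of the families $\psi=(\psi_\pi)$ of smooth functions on $(\mathbb I^d)^k$ that vanish outside the $4\eta$-connected tuples and satisfy
$$|\partial^{\mathbf a}\psi_\pi|\le\eta^{-|\mathbf a|}\qquad\text{for all }|\mathbf a|\le p.$$
With $\nu=C^{\otimes k}-\Pi^{\otimes k}$, write
$$\nu(\psi)=\int\psi_{\pi(\mathbf z)}(\mathbf z)\,\nu(d\mathbf z),\qquad\Gamma_p=\sup_{\psi\in\mathcal F_p}\nu(\psi).$$

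**Lemma 9.** *If $n\ge n^*(C)$ and $n$ is large in terms of $d$ and $\beta$, then there is $k\le k_0$ such that $\Gamma_p\ge c_pn^{-k}$ for all $p$. Here $c_p>0$ depends only on $p$, $d$ and $\beta$.*

*Proof.* Let $W_i=Z_i+\eta\xi_i$, where all coordinates of the $\xi_i$ are independent with a fixed smooth density supported in $[-1,1]$. Form the $2\eta$-connected components of $W=(W_1,\dots,W_n)$. For two indices in different components, $Z$ and $W$ give the same comparisons. So the ranks are determined by $W$ together with the rank patterns of $Z$ within the components. Given $W$, these patterns are independent.

Let $p_k^C(\mathbf w,\pi)$ be the joint density of $(W_1,\dots,W_k)$ and $\pi(Z_1,\dots,Z_k)$, and put
$$\Delta_k=\sum_\pi\int_{2\eta\text{-connected}}|p_k^C-p_k^\Pi|\,d\mathbf w.$$
The two laws of $W$ are at distance at most $n\Delta_1$. Now fix a set of $k\ge2$ indices. On the event that it is connected, consider the distance between the two conditional laws of its pattern. By the triangle inequality, the $\Pi$-expectation of this distance over that event is at most $\Delta_k$.

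By (4.1), a component with more than $k_0$ points occurs with probability at most $Kn^{k_0+1}\eta^{k_0}\le K/n$. Therefore
$$\frac12\le\frac Kn+\sum_{k\le k_0}n^k\Delta_k,$$
and $\Delta_k\ge n^{-k}/(4k_0)$ for some $k\le k_0$.

Let $s(\mathbf w,\pi)$ be the sign of $p_k^C-p_k^\Pi$ on $2\eta$-connected tuples, and zero elsewhere. Put $\psi_\pi(\mathbf z)=\mathbb E\,s(\mathbf z+\eta\boldsymbol\xi,\pi)$. Then $\nu(\psi)=\Delta_k$. Differentiating the noise density shows that a fixed positive multiple of $\psi$ lies in $\mathcal F_p$. ∎

We must still evaluate such a kernel at estimated margins. The direct bound on the resulting error is far larger than the signal. The proof in the Appendix instead bounds the error by the quantities $\Gamma_p$ themselves, and then chooses a degree of smoothness at which these have stabilized.

**Theorem 10 (A square suffices).** *For every $d\ge2$ and $\varepsilon>0$, there are $D$ and $n_0$ with the following property. For every $d$-copula $C\ne\Pi$ and every $n\ge\max\{n^*(C),n_0\}$, some rank statistic of order $D$ on at most $n^{2+\varepsilon}$ observations separates $C$ from $\Pi$.*

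*The associated threshold test has error probabilities tending to zero as $n\to\infty$, uniformly in $C$. It is computed by a circuit of size $n^K$, which may depend on $C$.*

Let $\gamma_d$ be the infimum of all $\gamma$ for which there are $D$ and $K$ such that every $d$-copula $C\ne\Pi$ is separated from $\Pi$ by a statistic of order $D$ on at most $Kn^*(C)^\gamma$ observations. Theorems 7 and 10 give the following unconditional result.

**Corollary 11.** *We have $5/4\le\gamma_2\le2$, and*
$$2-\frac8{3d+4}\le\gamma_d\le2\qquad(d\ge3).$$
*In particular, $\sup_d\gamma_d=\lim_{d\to\infty}\gamma_d=2$.*

If (XOR$_d$) holds for arbitrarily large $d$, then Theorems 8 and 10 show that two is also the best dimension-free exponent for arbitrary efficient rank tests.

## 5 Conclusion and further research

Folding by a PLMS can hide dependence from far more than $\tau$, $\rho$ and $\xi$.

- No rank correlation of bounded order keeps up with the best rank test on all copulas. This holds even for two variables, and even if the coefficient is designed for the true copula.
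- The worst loss over all copulas and all dimensions is a square, up to an arbitrarily small power.
- Under the stated conjectures, both conclusions extend to all efficient rank tests.

We have not determined the exponent in any fixed dimension. *Are the lower bounds $5/4$ and $6d/(3d+4)$ exact?* Our reductions also give smaller exponents than Theorem 7. *Can the bivariate exponent $5/4$ be derived from the planted clique conjecture?*

## 6 Appendix: Proofs

### 6.1 Proof of Lemma 5

Unless indicated otherwise, expectations are taken under $\Pi$. Put
$$g(z)=\tfrac12\prod_jf(Nx_j),\qquad U_k=\sum_{|S|=k}\ \prod_{i\in S}g(Z_i),$$
where $S$ runs through subsets of $\{1,\dots,m\}$. The difference of means equals $\sum_{k=1}^m\mathbb E[TU_k]$.

**Step 1: The terms with $k>L$.** Let $h$ be a term of $T$ with index set $A$. Given $(Z_a)_{a\in A}$, it depends on each other observation only through its cell in a grid of at most $(D+1)^d$ boxes.

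Termwise integration gives $|\int_If(Nx)\,dx|\le2b/N$ for every interval $I$. Hence the sum of $|\int g|$ over the boxes is at most $v=(4Db/N)^d$. It follows that
$$\Big|\mathbb E\Big[h\prod_{i\in S}g(Z_i)\Big]\Big|\le v^{|S\setminus A|}.$$
Since $mv\le1/2$,
$$\sum_{k>L}|\mathbb E[TU_k]|\le2^D\sum_{p>L-D}(mv)^p\le2^{2D-L}.$$

**Step 2: Symmetrization.** Add independent observations $Z_{m+1},\dots,Z_{2m}$. Let $\mathcal R_m\subseteq\mathcal R_{2m}$ be the $\sigma$-fields generated by the ranks of the first $m$ and of all $2m$ observations. Put
$$H_S=\mathbb E\Big[\prod_{i\in S}\big(g(Z_i)-g(Z_{m+i})\big)\,\Big|\,\mathcal R_{2m}\Big].$$
As $g$ has mean zero, $\mathbb E[U_k\mid\mathcal R_m]=\mathbb E[\sum_{|S|=k}H_S\mid\mathcal R_m]$.

Exchanging $Z_i$ and $Z_{m+i}$ preserves both the law and $\mathcal R_{2m}$. It changes the sign of $H_S$ if $i\in S$, and fixes $H_S$ otherwise. Thus the $H_S$ are orthogonal. Expanding each product into $2^k$ terms and using the independence of the $d$ coordinates, we obtain
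$$\|\mathbb E[U_k\mid\mathcal R_m]\|_2^2\le\binom mk\phi_k^d,\qquad\phi_k=\Big\|\mathbb E\Big[\prod_{i\le k}f(NX_{i1})\,\Big|\,\mathcal R_{2m}\Big]\Big\|_2^2.\tag{6.1}$$

Let $V_1<\dots<V_{2m}$ be uniform order statistics, and let $V'$ be an independent copy. Then $\phi_k$ is the average of $(\mathbb E\prod_sf(NV_{i_s}))^2$ over all tuples of $k$ distinct indices. There are at least $m^k$ such tuples. Including tuples with repetitions only adds squares, so
$$\phi_k\le m^{-k}\,\mathbb EW^k,\qquad W=\sum_{i\le2m}f(NV_i)f(NV_i').\tag{6.2}$$

**Step 3: A second moment.** Let $S_i$ and $S_i'$ be independent random walks with standard exponential steps. For $x,x'\in\mathbb R$, put
$$W_t=\sum_{i\le t}f\Big(x+\frac{NS_i}{2m}\Big)f\Big(x'+\frac{NS_i'}{2m}\Big).$$
We claim that $\mathbb EW_t^2\le K\sigma^2$, uniformly in $x$, $x'$ and $t\le m$.

Let $G_x(i,i')=\mathbb E[f(x+NS_i/2m)f(x+NS_{i'}/2m)]$. By Cauchy–Schwarz,
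$$\mathbb EW_t^2=\sum_{i,i'\le t}G_x(i,i')G_{x'}(i,i')\le2\sup_x\sum_{i=1}^m\sum_{p\ge0}G_x(i,i+p)^2.$$
With $\omega=\pi N/m$ and $z_k=(1-\mathrm ik\omega)^{-1}$, we have
$$G_x(i,i+p)=\sum_{|h|\le6q}\ \sum_{q\le|k|\le3q}a_{h-k}\,a_k\exp(2\pi\mathrm ihx)\,z_h^i\,z_k^p.$$
Squaring and summing gives
$$\mathbb EW_t^2\le2b^4\Big(\sum_{k,k'}\frac1{|1-z_k\bar z_{k'}|}\Big)\Big(\sum_{h,h'}\min\Big\{m,\frac2{|1-z_h\bar z_{h'}|}\Big\}\Big).$$
Moreover,
$$1-z_k\bar z_{k'}=\frac{kk'\omega^2-\mathrm i(k-k')\omega}{(1-\mathrm ik\omega)(1+\mathrm ik'\omega)}.$$
The denominator is bounded because $qN\le m$. Hence the off-diagonal part of either sum is at most $Kq\log(2q)/\omega$. The diagonal part of the first sum is at most $K/(q\omega^2)$. That of the second is at most
$$\sum_h\min\{m,K(h\omega)^{-2}\}\le K(m+\sqrt m/\omega).$$
This proves the claim.

**Step 4: Higher moments.** We use the classical John–Nirenberg stopping argument. Let $s=K\sigma\ge1$ bound all the norms $\|W_t\|_2$. Stop when $|W_t|$ first exceeds $4s$. By the Markov property and Step 3, the rest of the sum has modulus at most $2s$ with conditional probability at least $3/4$. Therefore
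$$\mathbb P\big(\max_{t\le m}|W_t|>4s\big)\le\tfrac43\,\mathbb P(|W_m|>2s)\le\tfrac13.$$
The increments have modulus at most one. Restarting at successive stopping times thus gives $\mathbb P(\max_t|W_t|>5ps)\le3^{-p}$ for all positive integers $p$. Hence $\|W_m\|_k\le Kk\sigma$.

Now $(V_i)$ has the law of $(S_i/2m)$ conditioned on $S_{2m+1}=2m$. Let $\varrho_p$ be the density of $S_p$. The conditioning multiplies the density of $(S_1,\dots,S_m)$ by
$$\varrho_{m+1}(2m-S_m)/\varrho_{2m+1}(2m),$$
which is at most $K$ by Stirling's formula. This bounds the first half of $W$. The second half has the same law, by reflection and the evenness of $f$. So $\|W\|_k\le Kk\sigma$.

For $k\le L$, equations (6.1) and (6.2) now give
$$\|\mathbb E[U_k\mid\mathcal R_m]\|_2^2\le\Big(\frac{3m}k\Big)^k\Big(\frac{Kk\sigma}m\Big)^{dk}\le\Theta^k.$$
Since $T$ is $\mathcal R_m$-measurable and $\mathbb EU_k=0$, we get $|\mathbb E[TU_k]|\le\Theta^{k/2}\operatorname{sd}_\Pi T$. Summing over $k\le L$ and adding Step 1 completes the proof. ∎

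### 6.2 Proof of Theorem 10

Take $\beta=\varepsilon/5$ and $M=\lceil n^{2+4\beta}\rceil$. Then $\eta\sqrt M\ge n^\beta$, and $(d+2)M\le n^{2+\varepsilon}$ for large $n$. Let $k$ be as in Lemma 9, and put $J=\lceil(k_0+1)/\beta\rceil$. All estimates below are uniform in $C$.

**Step 1: Choice of the kernel.** We have
$$2\ge\Gamma_0\ge\Gamma_J\ge\Gamma_{2J}\ge\dots\ge\Gamma_{2J^2}\ge n^{-k}/K.$$
The product of the $2J$ successive ratios is at most $Kn^{k_0}$, which is less than $n^{\beta J}$ for large $n$. So there is $p\le2J^2-J$ such that $\Gamma:=\Gamma_{p+J}$ satisfies
$$\Gamma_p\le n^{\beta/2}\,\Gamma,\qquad\Gamma\ge n^{-k}/K.\tag{6.3}$$
In particular, $\eta^k=o(\Gamma)$. Choose $\psi\in\mathcal F_{p+J}$ with $\nu(\psi)\ge\Gamma/2$.

Split the sample, and let $F(\mathbf z)$ be obtained by applying $F_j$ to the $j$th coordinate of each point of $\mathbf z$. Let $U$ be the average of $\psi_{\pi(\mathbf z)}(F(\mathbf z))$ over all $k$-tuples of distinct test points. Let $U'$ be the same average over the decoupled points. Then $T=(U-U')/2$ is a rank statistic of order $D=dk_0$.

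**Step 2: Sampling error.** By (2.2), all $\|F_j-e\|_\infty$ are at most $\eta$, except with probability at most $2d\exp(-2n^{2\beta})$. On this event, the kernel is bounded by the indicator of the $6\eta$-connected tuples.

Two tuples sharing $s\ge1$ indices are both connected with probability at most $K\eta^{k-1}\eta^{k-s}$, by (4.1). Under either hypothesis, it follows that
$$\operatorname{Var}(T\mid F)\le K\sum_{s=1}^kM^{-s}\eta^{2k-1-s}\le K\eta^{2k-2}/M\le K\eta^{2k}.$$
Thus $\mathbb E\operatorname{Var}(T\mid F)=o(\Gamma^2)$.

**Step 3: Error from the margins.** Under $\Pi$, we have $\mathbb E[T\mid F]=0$. Under $C$,
$$2\,\mathbb E[T\mid F]=G:=\int\psi_{\pi(\mathbf z)}(F(\mathbf z))\,\nu(d\mathbf z).$$
Expand each $\psi_\pi$ at $\mathbf z$ up to order $J-1$. The constant term gives $\nu(\psi)$. By (2.2), the remainder has $L^2$ norm at most
$$K(\eta\sqrt M)^{-J}\le Kn^{-k_0-1}=o(\Gamma).$$

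Consider a term of order $a$, where $1\le a<J$. Let its derivatives be taken in the variables $x_{s_1j_1},\dots,x_{s_aj_a}$, where $x_{sj}$ is coordinate $j$ of point $s$. Up to a constant factor, this term equals
$$M^{-a}\sum_{i_1,\dots,i_a\le M}H(Z_{i_1},\dots,Z_{i_a}),\tag{6.4}$$
where
$$H(y_1,\dots,y_a)=\int\partial^{\mathbf a}\psi_{\pi(\mathbf z)}(\mathbf z)\prod_{t=1}^a\big(\mathbf 1\{y_{tj_t}\le x_{s_tj_t}\}-x_{s_tj_t}\big)\,\nu(d\mathbf z).$$

To bound $H$, fix a smooth function $\chi:\mathbb R\to\mathbb I$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Replace each indicator by $\chi((x_{s_tj_t}-y_{tj_t})/\eta)$. This changes the integrand only on $4\eta$-connected tuples with $|x_{s_tj_t}-y_{tj_t}|\le\eta$ for some $t$. By (4.1), these tuples have $|\nu|$-measure at most $K\eta^k$.

By the Leibniz rule, the new integrand is $K\eta^{-a}$ times a member of $\mathcal F_p$. Hence
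$$\|H\|_\infty\le K\eta^{-a}(\Gamma_p+\eta^k).$$

Because the margins are uniform, $H$ has mean zero in each argument when the others are fixed. In the second moment of (6.4), a product therefore has mean zero whenever one of its $2a$ indices occurs exactly once. At most $KM^a$ index choices remain. By (6.3), the $L^2$ norm of (6.4) is thus at most
$$K(\eta\sqrt M)^{-a}(\Gamma_p+\eta^k)\le Kn^{-\beta/2}\,\Gamma.$$
Summing the finitely many Taylor terms gives $\|G-\nu(\psi)\|_2=o(\Gamma)$.

**Step 4: Conclusion.** For large $n$, we have $\mathbb E_\Pi T=0$ and $\mathbb E_CT\ge\Gamma/5$. Both standard deviations are $o(\Gamma)$, and so is $((d+2)M)^{-D}$. This proves (2.1). By Chebyshev's inequality, the test that rejects when $T>\Gamma/10$ has vanishing error probabilities.

Finally, $T$ is an average of $O(M^k)$ entries, with signs, of a table of $\psi$ that has $O(M^{dk})$ entries. Rounding them to $O(\log n)$ digits changes $T$ by $o(\Gamma)$. This gives a circuit of size $n^K$. ∎
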